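\documentclass[]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\items}{\mathcal{G}}
\newcommand{\children}{\mathcal{C}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\NW}{\mathrm{NW}}

\title{\bfseries Protecting the Leaves in Multilevel Fair Allocation\\ with Matroid-Rank Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multilevel fair allocation, items travel down a weighted tree whose leaves have matroid-rank utilities, and each node must be fair to its children. An allocation can be efficient and fair at every node and still give nothing to a leaf that approves half of the items. We determine how much fairness must be given up to prevent this. For every rational $\theta\in[0,1]$, we compute in polynomial time a utilitarian optimal allocation with two properties. At each node, the poorest fraction $t$ of the children obtains $1-\theta(1-t)$ times the best possible utility, up to two items per child. Each leaf at depth $h$ obtains $\theta^{h-1}$ times its proportional share, up to $2h$ items. On every tree whose leaves all have depth $h$ and whose internal nodes have at least two children, we prove that $\theta^{h-1}$ is optimal within a factor of $2$, even for binary additive utilities.

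We also determine the worst-case fairness of the Multilevel General Yankee Swap of Lucet, Benabbou, Beynier and Maudet when siblings have equal weights. At a node with $k$ children, and up to one item per child, its ratio is $1/(k-s+1)$ for the $s$ poorest children and $(k!)^{-1/k}$ for Nash welfare. No rule that selects leaves from the outcomes of earlier swaps does better. With $\theta=1$, our algorithm raises these ratios to $s/k$ and to at least $1/e$ for all $k$.
\end{abstract}

\section{Introduction}

Resources often reach their users through several intermediaries. A university gives offices to departments, which pass them to laboratories, which pass them to research groups. Lucet, Benabbou, Beynier and Maudet \cite{LBBM} model this process by a tree. The leaves have matroid-rank utilities, and the utility of any other node is the total utility of the leaves below it. An allocation is multilevel fair if no node could divide its own bundle more fairly among its children.

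They give two algorithms. The Sequential Multilevel Algorithm (\textbf{SMA}) is efficient and exactly multilevel fair. The Multilevel General Yankee Swap (\textbf{MGYS}) is efficient and faster, but its fairness is supported only by experiments.

In this paper, we ask how far these results can be strengthened. The internal nodes only represent the leaves, so it is natural to want a guarantee for the leaves themselves. The most basic one is a \emph{proportional share}: if there are three departments with four laboratories each, then each laboratory should obtain a twelfth of its value for all the offices, up to rounding. In a tree of height one with equal weights, this is compatible with exact fairness. In deeper trees the two requirements conflict, and we show that the cost of the conflict is multiplied at each level.

\subsection{Vaccine allocation}

Consider two regions with two hospitals each. Three of the hospitals can only store a first vaccine, and the fourth can only store a second one. There are $N$ doses of each vaccine. The only efficient way to treat the regions equally is to send the whole stock of the second vaccine to the region of the fourth hospital, and the whole stock of the first vaccine to the other region. The third hospital receives nothing, because its neighbor is well supplied with doses that it cannot use. To protect it, the state must send some of the first vaccine to the region that is already better off. The question is how much, when the same situation can recur at every administrative level.

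\subsection{Related work}

For a single level, fairness and efficiency are compatible under matroid-rank utilities \cite{BEF,BCIZ}, and the General Yankee Swap \cite{VZ} achieves both for a large family of criteria. The closest work to ours is \cite{LBBM}. It shows by an example that \textbf{MGYS} can be unfair, but it does not bound the loss and does not consider shares. Envy-based fairness has been studied for two levels \cite{STZ,DFIMM} and for general trees with additive utilities \cite{LBBM2}. In particular, \cite{LBBM2} combines fairness among siblings with fairness among all leaves when preferences are identical within each subtree below the root. Our results allow arbitrary matroid-rank preferences.

The share we use is the analogue of the hierarchical share guarantee in datacenter scheduling \cite{HDRF} and of the lower quota in multilevel apportionment \cite{SSW}. In apportionment all seats are identical, so the conflict above does not arise.

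Our analysis of \textbf{MGYS} is related to online allocation. Banerjee, Deo-Campo Vuong and Kleinberg \cite{BDK} prove that water-filling is minimax optimal for divisible items arriving online, with ratio $(k!)^{-1/k}$ for the Nash welfare of $k$ agents. We find the same constant, although here all items are present from the start and can be exchanged freely. The corresponding lower bound adapts the triangular instances of \cite{KVV}.

Our algorithm sets aside a fraction of each item, an idea also used in online fair division \cite{BGGJ}. It relies on lexicographically optimal bases \cite{Fuj}, iterated rounding \cite{BF}, and an exchange argument of Kundu and Lawler \cite{KL}.

\subsection{Contributions}

Section~\ref{sec:lower} proves a lower bound that applies to all algorithms, on trees whose leaves have equal depth. If a utilitarian optimal allocation gives the poorest fraction $t$ of the children of each node $1-\theta(1-t)$ times their optimal utility, then some leaf may lose a factor $\theta$ of its share at each level but the last. Section~\ref{sec:algo} gives a polynomial-time algorithm that loses no more than this, up to additive terms, for all trees and all weights. Hence, on complete $k$-ary trees with equal weights, the ratio $s/k$ for the $s$ poorest children is a threshold. Up to it, the leaves can keep their shares. Beyond it, the fraction that they can be guaranteed decays exponentially with the height.

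Section~\ref{sec:mgys} determines the worst-case ratios of \textbf{MGYS} for equal weights and shows that changing its gain functions cannot improve them. To our knowledge, these are the first fairness guarantees for this algorithm. Table~\ref{tab:summary} compares the results.

\begin{table}[h]
\centering\small
\caption{Guarantees for equal weights, at a node with $k$ children and a leaf of depth $h\ge2$. Additive terms are omitted. All allocations are multilevel utilitarian optimal.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
 & $s$ poorest children & Nash welfare & Fraction of the share\\
\midrule
\textbf{SMA} \cite{LBBM} & $1$ & $1$ & $0$\\
\textbf{MGYS} (Theorems~\ref{thm:mgys} and~\ref{thm:rules}) & $1/(k-s+1)$ & $(k!)^{-1/k}\sim e/k$ & $1$\\
Theorem~\ref{thm:algo}, $\theta=1$ & $s/k$ & $\ge 1/e$ & $1$\\
Theorem~\ref{thm:algo}, any $\theta$ & $1-\theta(1-s/k)$ & $\ge 1/e$ & $\theta^{h-1}$\\
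\bottomrule
\end{tabular}
\end{table}

\section{Model}

We use the model of \cite{LBBM}, with a set $\items$ of $m$ indivisible goods. For a vector $z$, we write $z(X)=\sum_{j\in X}z_j$, and $z+c$ is obtained by adding the number $c$ to every coordinate.

\medskip\noindent\textbf{Hierarchical structure.}
The agents are the nodes of a tree with root $1$. Node $i$ has children $\children(i)$, and $\leaves(i)$ is the set of leaves of its subtree. We write $\leaves=\leaves(1)$. Every internal node has at least two children. Each non-root node $j$ has a rational weight $w_j>0$, normalized so that $w(\children(i))=1$ for every internal node $i$. Let $W_1=1$ and $W_j=w_jW_i$ for $j\in\children(i)$. Then $\sum_{x\in\leaves(j)}W_x=W_j$. The depth $d(x)$ is the number of edges between $x$ and the root.

\medskip\noindent\textbf{Allocations.}
A \emph{multilevel allocation} $\pi$ gives each node a bundle. The root has $\pi(1)=\items$, and the bundles of the children of $i$ are disjoint subsets of $\pi(i)$.

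\medskip\noindent\textbf{Utility model.}
Each leaf $x$ has a matroid rank function (MRF) $u_x$ on $\items$, which can be evaluated in polynomial time. It is \emph{binary additive} if $u_x(S)$ counts the items of $S$ that $x$ approves. The utility of node $i$ is $v_i(\pi)=\sum_{x\in\leaves(i)}u_x(\pi(x))$.

The \emph{estimated utility} $\hat v_i(S)$ is the largest total utility that the leaves in $\leaves(i)$ can derive from disjoint subsets of $S$. It is the rank function of the union of their matroids, so it is an MRF computable in polynomial time \cite{LBBM,Sch}. For an MRF $r$, a set $B$ is \emph{independent} if $r(B)=|B|$, and $B$ \emph{spans} $S$ if $r(B\cup S)=r(B)$. A \emph{basis} of $S$ is an independent subset of $S$ that spans it.

\medskip\noindent\textbf{Efficiency criterion.}
Allocation $\pi$ is \emph{multilevel utilitarian optimal} if $v_i(\pi)=\hat v_i(\pi(i))$ for every internal node $i$.

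\medskip\noindent\textbf{Fairness criteria.}
Let $i$ be an internal node. For $z\in\mathbb{R}_{\ge0}^{\children(i)}$ and $t\in[0,1]$, the \emph{Lorenz curve} and the \emph{Nash welfare} of $z$ are
\[
\Lambda(z,t)=\min\Big\{\sum_j\lambda_jz_j:\ \lambda\in[0,1]^{\children(i)},\ \sum_j\lambda_jw_j=t\Big\},
\qquad \NW(z)=\prod_j z_j^{w_j}.
\]
Thus $\Lambda(z,t)$ is the utility of the poorest fraction $t$ of the children. For $k$ children of equal weight, $\Lambda(z,s/k)$ is the sum of the $s$ smallest coordinates of $z$.

The minimum is attained by taking the children in increasing order of $z_j/w_j$. Hence $\Lambda$ is nondecreasing in both arguments and convex in $t$. We have $\Lambda(z,w(X))\le z(X)$ for every set $X$ of children. Equality holds for the \emph{level sets} $X=\{j:z_j/w_j\le a\}$, $a\in\mathbb{R}$, and the curve is linear between consecutive level sets.

Let $\mathbf{v}_i(\pi)=(v_j(\pi))_{j\in\children(i)}$. Let $V_i(S)$ be the set of vectors $(\hat v_j(A_j))_{j\in\children(i)}$, where the $A_j$ are disjoint subsets of $S$. We denote by $\Lambda_i^*(S,t)$ and $\NW_i^*(S)$ the maxima of $\Lambda(\cdot,t)$ and $\NW$ over $V_i(S)$.

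\begin{definition}[approximate fairness]
Allocation $\pi$ is \emph{$\alpha$-fair at $(i,t)$ up to $c$ items} if
\[
\Lambda(\mathbf{v}_i(\pi)+c,\,t)\ \ge\ \alpha\,\Lambda_i^*(\pi(i),t).
\]
\end{definition}

With equal weights, requiring this for all $i$ and $t$ with $\alpha=1$ and $c=0$ gives the multilevel Lorenz-dominance of \cite{LBBM}.

\begin{definition}[share]
The \emph{share} of leaf $x$ is $\sigma_x=W_x\,u_x(\items)$.
\end{definition}

Our bounds involve a parameter $\theta_i\in[0,1]$ at each internal node. We write $\Theta_x$ for the product of the $\theta_i$ over all ancestors $i$ of leaf $x$ \emph{other than its parent}. If all parameters equal $\theta$, then $\Theta_x=\theta^{d(x)-1}$.

\begin{example}\label{ex:vaccine}
Let $\children(1)=\{2,3\}$, $\children(2)=\{4,5\}$ and $\children(3)=\{6,7\}$, with equal weights. Leaves $4$, $5$ and $6$ approve the same set $H$ of $N$ items, and leaf $7$ approves $N$ other items. Lorenz-dominance at the root forces $v_2=v_3=N$. So do leximin, Nash welfare and $p$-means welfare with $p<1$. Leaf $6$ then has utility $0$, while $\sigma_6=N/4$.
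\end{example}

\noindent\textbf{Polymatroids.}
A \emph{polymatroid function} on a finite set $C$ is a monotone submodular function $f$ with $f(\emptyset)=0$. Its polymatroid is $P(f)=\{z\ge0: z(X)\le f(X)\text{ for all }X\subseteq C\}$. We need two classical facts.

\begin{lemma}\label{lem:poly}
Let $(r_j)_{j\in C}$ be MRFs on $S$, and let $f(X)$ be the largest total utility that the agents in $X$ can derive from disjoint subsets of $S$. Then $f$ is a polymatroid function. The integer points of $P(f)$ are exactly the size vectors of disjoint independent bundles, and such bundles can be computed in polynomial time. If $a,a'$ are integer points with $a'(C)>a(C)$, then there is $j$ with $a'_j>a_j$ and $a+e_j\in P(f)$, where $e_j$ is the $j$th unit vector.
\end{lemma}

\begin{proof}
The matroid union theorem \cite[Chapter 42]{Sch} gives $f(X)=\min_{Z\subseteq S}\big(|S\setminus Z|+\sum_{j\in X}r_j(Z)\big)$. If $Z$ and $Z'$ attain the minimum for $X$ and $X'$, then using $Z\cap Z'$ for $X\cup X'$ and $Z\cup Z'$ for $X\cap X'$ proves submodularity. For an integer vector $a\ge0$, the union of the truncated MRFs $\min(r_j,a_j)$ has rank $\min_X\big(f(X)+a(C\setminus X)\big)$. This equals $a(C)$ exactly when $a\in P(f)$, and a matroid partition algorithm then finds the bundles. The last statement is the augmentation property of integer polymatroids \cite[Chapter 44]{Sch}.
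\end{proof}

\begin{lemma}\label{lem:lex}
For every polymatroid function $f$ on $\children(i)$, there is $z\in P(f)$ such that $z(X)=f(X)$ for every level set $X$ of $z$. It is called the \emph{lexicographically optimal base} of $f$, and it can be computed in polynomial time from a rational-valued oracle for $f$. If $\psi$ is convex on $[0,1]$ and $\psi(w(X))\le f(X)$ for all $X\subseteq\children(i)$, then $\psi(t)\le\Lambda(z,t)$ for all $t$.
\end{lemma}

\begin{proof}
Fujishige \cite{Fuj} proves that $z$ exists and computes it by a linear number of submodular function minimizations. For a level set $X$, we have $\psi(w(X))\le f(X)=\Lambda(z,w(X))$. Between consecutive level sets, $\psi$ is convex and $\Lambda(z,\cdot)$ is linear.
\end{proof}

\section{A Lower Bound for All Algorithms}\label{sec:lower}

We now repeat the conflict of Example~\ref{ex:vaccine} at every level. Some nodes are made rich by items that only one of their leaves can use. Fairness diverts the contested items from these nodes to their poor siblings, and the loss accumulates along a path of rich nodes. The argument needs fairness at only one point of each Lorenz curve.

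\begin{theorem}\label{thm:lower}
Consider a weighted tree whose leaves all have depth $h\ge2$. Let $\omega\le1/2$ be such that every node of depth $h-1$ has a child of weight at most $\omega$. For each node $i$ of depth at most $h-2$, fix $\theta_i\in[0,1]$ and a nonempty proper subset $P_i$ of $\children(i)$, and let $t_i=w(P_i)$.

For every $c\ge0$ there is a constant $c'$ such that, for every integer $N\ge1$, some instance with binary additive utilities has the following property. If $\pi$ is multilevel utilitarian optimal and is $(1-\theta_i(1-t_i))$-fair at $(i,t_i)$ up to $c$ items for all these nodes $i$, then some leaf $x$ has $u_x(\items)=N$ and
\[
v_x(\pi)\ \le\ \frac{\Theta_x\,\sigma_x}{1-\omega}+c'.
\]
For every lottery over such allocations, some leaf with $u_x(\items)=N$ satisfies the same bound in expectation.
\end{theorem}

\begin{proof}
Call the root \emph{rich}. If $i$ is rich and has depth at most $h-2$, call its children outside $P_i$ rich. For every rich node of depth $h-1$, choose a child of weight at most $\omega$ and call it \emph{privileged}. Every rich node has a privileged leaf below it. If $i$ is rich, the nodes of $P_i$ have none.

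Each privileged leaf approves only its own set of $\lceil N/\min_i t_i\rceil$ private items. All other leaves approve exactly the same set $H$ of $N$ further items.

By utilitarian optimality, $\pi$ gives every item to a leaf that approves it. Put $n_j=|\pi(j)\cap H|$. Then $n_1=N$ and $n_i=\sum_{j\in\children(i)}n_j$.

Let $i$ be a rich node of depth at most $h-2$, with $k$ children, and let $\alpha=1-\theta_i(1-t_i)$. Node $i$ could give $\lfloor w_jn_i/t_i\rfloor$ items of $H$ to each $j\in P_i$ and leave the rich children with their private items. Every child $j$ would then have utility at least $w_jn_i/t_i-1$. Hence $\Lambda_i^*(\pi(i),t_i)\ge n_i-k$. Since $v_j(\pi)=n_j$ for $j\in P_i$, fairness gives
\[
\sum_{j\in P_i}n_j+ck\ \ge\ \Lambda(\mathbf{v}_i(\pi)+c,t_i)\ \ge\ \alpha n_i-k.
\]
The rich children therefore hold at most $\theta_i(1-t_i)n_i+(c+1)k$ items of $H$. Their total weight is $1-t_i$, so one of them, say $j$, satisfies
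\[
\frac{n_j}{W_j}\ \le\ \theta_i\,\frac{n_i}{W_i}+\frac{(c+1)k}{(1-t_i)W_i}.
\]
Starting at the root and repeating this choice, we reach a rich node $b$ of depth $h-1$. Its unprivileged children have total weight at least $1-\omega$. One of them, $x$, thus has
\[
\frac{v_x(\pi)}{W_x}\ \le\ \frac{1}{1-\omega}\cdot\frac{n_b}{W_b}\ \le\ \frac{\Theta_xN}{1-\omega}+O(1),
\]
where the last term does not depend on $N$ or $\pi$. As $\sigma_x=W_xN$, this proves the bound.

The constraints that we derived on the numbers $n_j$ are linear. They therefore hold for their expectations under a lottery, and the same descent applies.
\end{proof}

\section{Sequential Multilevel Algorithm with Reserves}\label{sec:algo}

We now give an algorithm that matches Theorem~\ref{thm:lower}. Like \textbf{SMA}, it proceeds from the root downwards. It is not enough to give each child a bundle of high estimated utility, since that bundle may be useless to some of its leaves. The algorithm must preserve, for all leaves $x$ at once, a fraction of the value $u_x(\pi(i))$ as $i$ moves towards $x$. It must also do so without wasting any item.

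\medskip\noindent\textbf{Reserves.}
Fix an internal node $i$ with bundle $S$, and write $C=\children(i)$, $\theta=\theta_i$ and $\gamma(t)=1-\theta(1-t)$. Let $f$ be the function of Lemma~\ref{lem:poly} for the MRFs $(\hat v_j)_{j\in C}$ on $S$. Grouping the leaves by child shows that $f(C)=\hat v_i(S)$.

Let $y$ be the lexicographically optimal base of $f$. Choose disjoint independent bundles of sizes $\lfloor y_j\rfloor$, and extend the bundle of each child $j$ to a basis $U_j$ of $S$ for $\hat v_j$. These bases may overlap. Writing $U(X)=\bigcup_{j\in X}U_j$, we have
\begin{equation}\label{eq:union}
|U(X)|\ \ge\ y(X)-|X|\qquad\text{for all }X\subseteq C.
\end{equation}
Child $j$ reserves a fraction $\theta w_j$ of every item of $U_j$. The unreserved part of item $g$ is $\rho_g=1-\theta\sum_{j:\,g\in U_j}w_j\ge0$.

\medskip\noindent\textbf{Algorithm.}
The unreserved parts are divided as fairly as possible. The result is then rounded, and efficiency is restored by exchanges. Algorithm~\ref{alg:smar} lists the steps, which are specified in the lemmas below. The initial call is \textbf{SMA-R}$(1,\items)$.

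\begin{algorithm}[h]\small
\caption{\small Sequential Multilevel Algorithm with Reserves (SMA-R)}\label{alg:smar}
\begin{algorithmic}[1]
\State \textbf{Input:} a node $i$ and a bundle $S$
\State Set $\pi(i)=S$.
\If{$\children(i)\neq\emptyset$}
\State Compute $y$ and the bases $U_j$.
\State Compute the fractional allocation $p$ of Lemma~\ref{lem:frac}.
\For{$j\in\children(i)$}
\State List the leaves $x_1,x_2,\ldots$ of $\leaves(j)$ by nonincreasing $W_x$.
\State Set $K_{j,1}=U_j$, and let $K_{j,r+1}$ be a basis of $U_j$ for $u_{x_r}$, for each $r$.
\EndFor
\State Round $p$ to bundles $R_j$ by Lemma~\ref{lem:round}, using the sets $K_{j,r}$.
\State Turn the $R_j$ into utilitarian optimal bundles $B_j$ by Lemma~\ref{lem:repair}.
\State Call \textbf{SMA-R}$(j,B_j)$ for each $j\in\children(i)$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{example}
Take $\theta_1=1/2$ in Example~\ref{ex:vaccine}. At the root, $U_2=H$ and $U_3=\items$. Each region reserves a quarter of every item of $H$, and the remaining half goes to the poorer region, node $2$. Up to rounding, node $2$ obtains $3N/4$ and leaf $6$ obtains $N/4$.
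\end{example}

We first show that the reserves leave enough room for fairness.

\begin{lemma}\label{lem:frac}
One can compute in polynomial time numbers $p_{jg}\ge\theta w_j$, for $j\in C$ and $g\in U_j$, such that $\sum_{j:\,g\in U_j}p_{jg}=1$ for every $g\in U(C)$, and the vector $z$ given by $z_j=1+\sum_{g\in U_j}p_{jg}$ satisfies:
\begin{enumerate}
\item $\Lambda(z,t)\ge\gamma(t)\,\Lambda_i^*(S,t)$ for all $t\in[0,1]$;
\item $z_j\ge w_j\,\hat v_j(S)$ for all $j\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\varphi(X)=\sum_{j\in X}\big(1+\theta w_j|U_j|\big)+\rho(U(X)).
\]
This is a nonnegative additive function plus a coverage function, hence a polymatroid function. Let $z$ be its lexicographically optimal base, and put $\delta_j=z_j-1-\theta w_j|U_j|$. Then $\delta(X)\le\rho(U(X))$ for all $X$, with equality for $X=C$. In particular, $\delta_j=\delta(C)-\delta(C\setminus\{j\})\ge0$. By the max-flow min-cut theorem, the supplies $\rho_g$, $g\in U(C)$, can be fully distributed so that each child $j$ receives $\delta_j$ from the items of $U_j$. Adding the reserves gives $p$.

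An item $g\in U(X)$ contributes $1-\theta\sum_{j\notin X:\,g\in U_j}w_j\ge\gamma(w(X))$ to $\varphi(X)$. Therefore
\begin{equation}\label{eq:phi}
\varphi(X)\ \ge\ |X|+\gamma(w(X))\,|U(X)|.
\end{equation}
By \eqref{eq:union} and $\gamma\le1$, it follows that $\varphi(X)\ge\gamma(w(X))\,y(X)\ge\gamma(w(X))\,\Lambda(y,w(X))$. The function $\gamma(t)\Lambda(y,t)$ is convex, because both factors are nonnegative, nondecreasing and convex. Lemma~\ref{lem:lex} gives $\Lambda(z,t)\ge\gamma(t)\Lambda(y,t)$ for all $t$.

Every $y'\in V_i(S)$ satisfies $\Lambda(y',w(X))\le y'(X)\le f(X)$. A second application of Lemma~\ref{lem:lex} gives $\Lambda(y',t)\le\Lambda(y,t)$, which completes the proof of the first property.

For the second, let $X=\{l:z_l/w_l\le z_j/w_j\}$. This is a level set containing $j$. By \eqref{eq:phi} and $\gamma(t)\ge t$,
\[
\frac{z_j}{w_j}\ \ge\ \frac{z(X)}{w(X)}\ =\ \frac{\varphi(X)}{w(X)}\ \ge\ |U(X)|\ \ge\ |U_j|\ =\ \hat v_j(S).\qedhere
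\]
\end{proof}

The rounding must respect one constraint per leaf. We allow larger errors for lighter leaves, because such a leaf will only claim a small fraction of the bundle later. The proof is an iterated rounding argument in the style of \cite{BF}.

\begin{lemma}\label{lem:round}
For each $j\in C$, let $K_{j,1},K_{j,2},\ldots$ be a finite list of subsets of $U_j$. One can compute in polynomial time disjoint sets $R_j\subseteq U_j$ such that, for all $j$ and $r$,
\[
|R_j\cap K_{j,r}|\ \ge\ \sum_{g\in K_{j,r}}p_{jg}-r.
\]
\end{lemma}

\begin{proof}
We modify $p$ step by step, keeping the variables of each item summing to $1$. Call a variable \emph{floating} if it lies strictly between $0$ and $1$. Only floating variables will change. Let $\mu_j$ be the current sum of the floating variables of child $j$. Initially all pairs $(j,r)$ are \emph{active}. Before each step, we permanently deactivate the pairs with $r\ge\mu_j$.

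Let $F$ be the set of items that have a floating variable, and suppose $F\ne\emptyset$. Each of these items has at least two floating variables, and they sum to $1$. So there are at least $2|F|$ floating variables, and $\sum_j\mu_j=|F|$. Child $j$ has fewer than $\mu_j$ active pairs if $\mu_j>0$, and none otherwise. Hence there are fewer than $|F|$ active pairs.

Preserving the sum for each item of $F$, and the sum over $K_{j,r}$ for each active pair, imposes fewer than $2|F|$ linear equations on the floating variables. Some nonzero direction therefore preserves all these sums. We move along it until another variable reaches $0$ or $1$.

After at most $m|C|$ steps, $p$ is integral, and we set $R_j=\{g:p_{jg}=1\}$. The directions can be taken integral and of polynomial bit length, so the numbers keep polynomial bit length.

The sum over $K_{j,r}$ keeps its initial value as long as $(j,r)$ is active. When the pair is deactivated, its floating variables sum to at most $\mu_j\le r$, and this is all that it can lose afterwards.
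\end{proof}

The rounded bundles need not be efficient. The next lemma is a special case of the Kundu--Lawler theorem \cite{KL}, and we include its short proof.

\begin{lemma}\label{lem:repair}
One can compute in polynomial time disjoint sets $B_j\subseteq S$ such that $\sum_j|B_j|=\hat v_i(S)$ and, for each $j$, the set $B_j$ is independent and spans $R_j$ for $\hat v_j$.
\end{lemma}

\begin{proof}
Compute disjoint independent bundles $A_j\subseteq S$ of total size $f(C)=\hat v_i(S)$. Start with $B_j=R_j$, which is independent because $R_j\subseteq U_j$. While some item $g$ of some $A_j$ belongs to no $B_l$, add it to $B_j$. If this creates a circuit, remove from $B_j$ an element of the circuit that is not in $A_j$. Such an element exists because $A_j$ is independent.

Each step keeps $B_j$ independent and does not shrink its span. It also increases $\sum_j|B_j\cap A_j|$, so there are at most $m$ steps. At the end, $\bigcup_jB_j\supseteq\bigcup_jA_j$, so the total size is maximum.
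\end{proof}

These exchanges only look at the estimated utilities. The following property of matroid unions shows that they harm no leaf.

\begin{lemma}\label{lem:span}
If $B$ spans $R$ for $\hat v_j$, then $u_x(B)\ge u_x(R)$ for every $x\in\leaves(j)$.
\end{lemma}

\begin{proof}
Otherwise, some $g\in R\setminus B$ has $u_x(B\cup\{g\})>u_x(B)$. Take an optimal division of $B$ among $\leaves(j)$ and add $g$ to the bundle of $x$. By submodularity, the utility of $x$ increases. So $\hat v_j(B\cup\{g\})>\hat v_j(B)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:algo}
For every weighted tree, all matroid-rank utilities and all rational $\theta_i\in[0,1]$, \textbf{SMA-R} runs in polynomial time and returns a multilevel utilitarian optimal allocation $\pi$ such that:
\begin{enumerate}
\item $\pi$ is $(1-\theta_i(1-t))$-fair at $(i,t)$ up to $2$ items, for every internal node $i$ and every $t\in[0,1]$;
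\item $v_x(\pi)\ge\Theta_x\,\sigma_x-2\,d(x)$ for every leaf $x$;
\item $\NW(\mathbf{v}_i(\pi)+2)\ge\frac1e\,\NW_i^*(\pi(i))$ for every internal node $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
There is one call per node, and each call takes polynomial time. Lemma~\ref{lem:repair} gives $\sum_{j\in\children(i)}\hat v_j(\pi(j))=\hat v_i(\pi(i))$ at each internal node. By induction from the leaves, $v_i(\pi)=\hat v_i(\pi(i))$ for all $i$, so $\pi$ is multilevel utilitarian optimal.

\emph{Property 1.} Consider the call at node $i$. Lemma~\ref{lem:round} with $r=1$ gives
\begin{equation}\label{eq:child}
v_j(\pi)=|B_j|\ \ge\ |R_j|\ \ge\ z_j-2\qquad\text{for all }j\in\children(i).
\end{equation}
The first part of Lemma~\ref{lem:frac} now gives the property.

\emph{Property 2.} Let $j\in\children(i)$, and let $x=x_r$ be the $r$th leaf in the list of $j$. Then $rW_x\le W_j$, so $r+1\le2W_j/W_x$. Since $U_j$ spans $\pi(i)$, Lemma~\ref{lem:span} gives $|K_{j,r+1}|=u_x(U_j)=u_x(\pi(i))$. Using Lemma~\ref{lem:span} again, the independence of $K_{j,r+1}$ for $u_x$, and Lemma~\ref{lem:round}, we obtain
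\[
u_x(\pi(j))\ \ge\ u_x(R_j)\ \ge\ |R_j\cap K_{j,r+1}|\ \ge\ \theta_iw_j\,u_x(\pi(i))-\frac{2W_j}{W_x}.
\]
For each node $a$ on the path from the root to $x$, put $q_a=u_x(\pi(a))\,W_x/W_a$. We have shown that $q_j\ge\theta_iq_i-2$ on every edge $(i,j)$ of this path. On the last edge, where $j=x$, inequality \eqref{eq:child} and the second part of Lemma~\ref{lem:frac} give the stronger bound $q_x\ge q_i-2$. Since $q_1=\sigma_x$ and $q_x=v_x(\pi)$, the property follows.

\emph{Property 3.} Let $y'\in V_i(\pi(i))$ have positive Nash welfare; if there is none, the claim is trivial. Let $\zeta$ and $\eta$ be the derivatives of the Lorenz curves of $\mathbf{v}_i(\pi)+2$ and $y'$. They are positive nondecreasing step functions, taking the values $(v_j(\pi)+2)/w_j$ and $y'_j/w_j$ on intervals of length $w_j$. Since $1-\theta_i(1-t)\ge t$, Property 1 gives
\[
\int_0^t\zeta(s)\,ds\ \ge\ t\int_0^t\eta(s)\,ds\ \ge\ \int_0^ts\,\eta(s)\,ds\qquad\text{for all }t.
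\]
The function $1/\zeta$ is a nonnegative combination of indicators of intervals $[0,t]$. Hence $\int_0^1s\,\eta(s)/\zeta(s)\,ds\le1$. By Jensen's inequality and $\int_0^1\ln s\,ds=-1$, we get $\int_0^1\ln\zeta\ge\int_0^1\ln\eta-1$. Adding $\sum_jw_j\ln w_j$ to both sides gives $\ln\NW(\mathbf{v}_i(\pi)+2)\ge\ln\NW(y')-1$.
\end{proof}

On trees whose leaves have equal depth, the multiplicative terms of Theorems~\ref{thm:lower} and~\ref{thm:algo} differ by $1/(1-\omega)\le2$, whatever the height. The following corollary states the resulting trade-off for regular trees.

\begin{corollary}\label{cor:threshold}
Consider the complete $k$-ary tree of height $h\ge2$ with equal weights. Let $\alpha_1,\ldots,\alpha_{k-1}\in[0,1]$ be rational, and let
\[
\theta=\min\Big\{1,\ \min_{1\le s<k}\frac{1-\alpha_s}{1-s/k}\Big\}.
\]
Call $\beta$ \emph{achievable} if, for some $c$ that may depend on the tree, every instance with matroid-rank utilities has a multilevel utilitarian optimal allocation that is $\alpha_s$-fair at $(i,s/k)$ up to $c$ items for all $i$ and $s$, and gives each leaf $x$ at least $\beta\sigma_x-c$. The supremum $\beta^*$ of the achievable values satisfies
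\[
\theta^{h-1}\ \le\ \beta^*\ \le\ \frac{k}{k-1}\,\theta^{h-1}.
\]
In particular, $\beta^*=1$ for all $h$ if and only if $\alpha_s\le s/k$ for all $s$.
\end{corollary}

\begin{proof}
We have $1-\theta(1-s/k)\ge\alpha_s$ for all $s$, so Theorem~\ref{thm:algo} gives the lower bound. The instances in which all leaves approve all items show that $\beta^*\le1$, which settles the case $\theta=1$. If $\theta<1$, take $s$ attaining the minimum, apply Theorem~\ref{thm:lower} with $|P_i|=s$ and $\omega=1/k$, and let $N$ tend to infinity.
\end{proof}

For instance, in a binary tree, every leaf can keep a fraction $2^{-h}$ of its value for all items if the poorer child of each node is promised half of the optimum. If the promise is three quarters, this fraction drops to the order of $4^{-h}$.

\section{Multilevel General Yankee Swap}\label{sec:mgys}

In this section, siblings have equal weights and every node uses Lorenz-dominance, as in the comparison between \textbf{MGYS} and the monolevel algorithm in \cite{LBBM}.

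\medskip\noindent\textbf{Item transfers.}
Call an integer vector of leaf utilities \emph{feasible} if some allocation achieves it. By Lemma~\ref{lem:poly}, these vectors are the integer points of a polymatroid. \textbf{MGYS} starts from the vector $a=0$. Each iteration selects a leaf $x$ and looks for a transfer path from $x$ to an unallocated item. By the path lemmas of \cite{VZ,LBBM}, such a path exists if and only if $a+e_x$ is feasible. In that case the selection \emph{succeeds}, and the transfers change $a$ into $a+e_x$. Otherwise $x$ is removed from the tree, together with the ancestors that become childless. Removed leaves keep their utility, and the algorithm stops when all leaves have been removed.

\medskip\noindent\textbf{Leaf selection.}
\textbf{MGYS} selects $x$ by walking down from the root, always to a remaining child of least utility. More generally, a \emph{selection rule} is any procedure, possibly randomized, that chooses a remaining leaf from the weighted tree, the number of items, and the earlier selections and their outcomes. Every choice of gain functions that depend on weights and current utilities gives a selection rule. A selection rule does not inspect the bundles or the utility functions.

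\begin{lemma}\label{lem:blocked}
Let $\pi$ be the final allocation, and let $a$ be the vector of leaf utilities at the end of some iteration. If all leaves of $Y\subseteq\leaves(i)$ have been removed by then, no division of $\pi(i)$ gives them total utility larger than $a(\leaves(i))$.
\end{lemma}

\begin{proof}
Suppose that some division does. Let $a'$ equal its utilities on $Y$, zero on $\leaves(i)\setminus Y$, and $a$ outside $\leaves(i)$. The final bundles of the leaves outside $\leaves(i)$ avoid $\pi(i)$, and their utilities are at least those in $a$. So $a'$ is feasible. Since $a'(\leaves)>a(\leaves)$, Lemma~\ref{lem:poly} gives a leaf $x$ such that $a'_x>a_x$ and $a+e_x$ is feasible. Necessarily $x\in Y$. But $x$ was removed at a vector $a''\le a$ for which $a''+e_x$ was infeasible, a contradiction.
\end{proof}

\begin{theorem}\label{thm:mgys}
With equal weights and Lorenz-dominance at all nodes, the allocation $\pi$ returned by \textbf{MGYS} satisfies $v_x(\pi)\ge\lfloor\sigma_x\rfloor$ for every leaf $x$. At every node $i$ with $k$ children, it is $\frac{1}{k-s+1}$-fair at $(i,s/k)$ up to one item for $s=1,\ldots,k$, and
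\[
\NW(\mathbf{v}_i(\pi)+1)\ \ge\ (k!)^{-1/k}\,\NW_i^*(\pi(i)).
\]
\end{theorem}

\begin{proof}
A node gains utility only when it is poorest among its remaining siblings. So, as long as node $j$ remains, each of its siblings has utility at most one more than $j$.

Consider the iteration that removes leaf $x$, and let $a$ be the utility vector at that time. For each edge $(i,j)$ on the path to $x$, we have $a(\leaves(i))+1\le|\children(i)|\cdot(a(\leaves(j))+1)$. Lemma~\ref{lem:blocked} at the root, with $Y=\{x\}$, gives $u_x(\items)\le a(\leaves)$. Hence $a_x+1\ge W_x(u_x(\items)+1)>\sigma_x$, which proves the first claim.

Now fix $i$, let $j_1,\ldots,j_k$ be its children in order of removal, and put $b_s=v_{j_s}(\pi)+1$. A child is removed only when it is selected, so $b_1\le\dots\le b_k$. When $j_s$ is removed, the utility of $i$ is at most
\[
T_s=b_1+\dots+b_{s-1}+(k-s+1)\,b_s.
\]
By Lemma~\ref{lem:blocked}, every $y\in V_i(\pi(i))$ satisfies
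\begin{equation}\label{eq:prefix}
y_{j_1}+\dots+y_{j_s}\ \le\ T_s\qquad\text{for }s=1,\ldots,k.
\end{equation}
Thus $\Lambda(y,s/k)\le T_s\le(k-s+1)(b_1+\dots+b_s)$, which proves the second claim.

For Nash welfare, put $T_0=0$ and let $Q$ be the lower convex envelope of the points $(s,T_s)$, $0\le s\le k$. Its slopes $q_s=Q(s)-Q(s-1)$ are positive and nondecreasing. We have $Q(s)=T_s$ for $s\in\{0,k\}$ and whenever $q_s<q_{s+1}$. With the convention $1/q_{k+1}=0$, summation by parts and \eqref{eq:prefix} give
\[
\sum_{s=1}^k\frac{y_{j_s}}{q_s}
=\sum_{s=1}^k\Big(\frac1{q_s}-\frac1{q_{s+1}}\Big)\sum_{r\le s}y_{j_r}
\ \le\ \sum_{s=1}^k\Big(\frac1{q_s}-\frac1{q_{s+1}}\Big)Q(s)=k.
\]
By the AM--GM inequality, $\prod_sy_{j_s}\le\prod_sq_s$.

Given $s\ge1$, let $r<s$ be the largest index with $Q(r)=T_r$. Then $Q$ is linear on $[r,s]$. Since $T_r\ge b_1+\dots+b_r$, we have
\[
(s-r)\,q_s\ \le\ T_s-T_r\ \le\ (k-r)\,b_s\ \le\ (s-r)(k-s+1)\,b_s.
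\]
So $q_s\le(k-s+1)b_s$, and therefore $\prod_sy_{j_s}\le k!\,\prod_sb_s$.
\end{proof}

We now show that these ratios are exact and that no selection rule improves them. A successful selection is irrevocable, and the rule must commit most of the scarce items before it learns which child has no alternative to them.

\begin{theorem}\label{thm:rules}
Let $k\ge2$, $c\ge0$ and $\varepsilon>0$. There is a tree of height two, with equal weights and $k$ children at the root, on which the following holds for every selection rule. For each $s\in\{1,\ldots,k\}$, there are binary additive utilities for which the final allocation $\pi$ satisfies
\[
\mathbb{E}\,\Lambda(\mathbf{v}_1(\pi)+c,\,s/k)\ <\ \Big(\frac{1}{k-s+1}+\varepsilon\Big)\Lambda_1^*(\items,s/k).
\]
There are also binary additive utilities for which
\[
\mathbb{E}\,\NW(\mathbf{v}_1(\pi)+c)\ <\ \big((k!)^{-1/k}+\varepsilon\big)\NW_1^*(\items).
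\]
\end{theorem}

\begin{proof}
Let $D\ge2$ be an integer. Each child of the root has $D^{k-1}$ leaves. The items form disjoint blocks $H_1,\ldots,H_k$ with $|H_s|=D^s$.

We draw the utilities at random. Let $Y_1=\leaves$. For $s=1,\ldots,k$, choose $j_s$ uniformly among the children of the root not yet chosen. Then, in each child that is still unchosen, keep a uniformly random fraction $1/D$ of its leaves in $Y_s$. The leaves kept form $Y_{s+1}$, so that $Y_{k+1}=\emptyset$. The leaves in $Y_s\setminus Y_{s+1}$ approve exactly $H_s$.

Child $j_s$ has a leaf approving $H_s$. The root can therefore give utility $D^s$ to $j_s$ for all $s$ simultaneously. In every outcome of the draw,
\begin{equation}\label{eq:opt}
\Lambda_1^*(\items,s/k)\ge D^s\qquad\text{and}\qquad\NW_1^*(\items)\ge\prod_{s=1}^kD^{s/k}.
\end{equation}

The selection of a leaf approving $H_r$ succeeds exactly when fewer than $D^r$ such selections have already succeeded. Fix $s$, and condition on the random choices of the rule, on $j_1,\ldots,j_{s-1}$ and on $Y_1,\ldots,Y_s$. This determines the preferences of all leaves outside $Y_s$. The first $D^s$ selections of leaves in $Y_s$ succeed in every case, because these leaves approve blocks of size at least $D^s$. The algorithm cannot stop before making them. Hence the run up to the last of these selections does not depend on the rest of the draw.

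For $x\in Y_s$, let $a_x$ be the utility of $x$ at that time, so that $a(Y_s)=D^s$. The leaves approving $H_s$ have then gained $D^s-a(Y_{s+1})$ in total, and they can gain only $a(Y_{s+1})$ more. Child $j_s$ approves no block after $H_s$. Therefore
\[
v_{j_s}(\pi)\ \le\ \sum_{r<s}D^r+a\big(Y_s\cap\leaves(j_s)\big)+a(Y_{s+1}).
\]
The first term is at most $2D^{s-1}$. The second has expectation $D^s/(k-s+1)$, since $j_s$ is uniform among the $k-s+1$ children whose leaves make up $Y_s$. The third has expectation at most $D^{s-1}$. Removing the conditioning, we obtain
\[
\mathbb{E}\,v_{j_s}(\pi)\ \le\ D^s\Big(\frac1{k-s+1}+\frac3D\Big).
\]

Now let $D$ tend to infinity. Since $\Lambda(\mathbf{v}_1(\pi)+c,s/k)\le\sum_{r\le s}(v_{j_r}(\pi)+c)$, its expectation is at most $D^s\big(\frac1{k-s+1}+o(1)\big)$. By concavity of the geometric mean,
\[
\mathbb{E}\,\NW(\mathbf{v}_1(\pi)+c)\ \le\ \prod_{s=1}^k\big(\mathbb{E}\,v_{j_s}(\pi)+c\big)^{1/k}\ \le\ \big((k!)^{-1/k}+o(1)\big)\prod_{s=1}^kD^{s/k}.
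\]
The error terms do not depend on the rule. Choose $D$ so that they are below $\varepsilon$. For each of these bounds, some outcome of the draw satisfies it, with the expectation taken over the rule alone. Comparing with \eqref{eq:opt} concludes the proof.
\end{proof}

The two lower bounds have different causes. For the poorest child, the ratio $1/k$ of \textbf{MGYS} is the price of protecting the leaves: by Corollary~\ref{cor:threshold}, no utilitarian optimal algorithm that guarantees the shares on all trees does better. For $1<s<k$, the gap between $1/(k-s+1)$ and $s/k$ comes from selecting leaves one at a time, and \textbf{SMA-R} removes it. For the poorer half of the children, the ratio rises from $2/(k+2)$ to $1/2$.

\section{Future Work}

We determined the rate at which multilevel fairness erodes the shares of the leaves, and the worst-case fairness of \textbf{MGYS} for equal weights. Some smaller gaps remain. We do not know the exact constant between $1$ and $k/(k-1)$ in Corollary~\ref{cor:threshold}, or whether the loss of $2d(x)$ items in Theorem~\ref{thm:algo} can be made independent of the depth. We also do not claim that the ratio $1/e$ for Nash welfare is optimal.

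Another question concerns stronger shares. For a leaf with a small capacity, the maximin share can be much larger than the proportional share. With equal weights, Theorem~\ref{thm:lower} applies to it as well, since the two agree up to rounding for binary additive utilities. Our algorithm, however, follows a single basis for each leaf, and extending it to maximin shares seems to require a different rounding method.

\end{document}
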